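\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[total={6in,9in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\Cover}{\mathsf{Cover}}
\newcommand{\eps}{\varepsilon}

\title{Learning Random Juntas over Every Fixed Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Is a random concept still easy to learn when nothing is assumed about the example distribution? A $k$-junta on $n$ variables with a uniformly random truth table is easy to learn over the uniform distribution. For general distributions, the standard approach is a search over $n^k$ sets of variables.

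We show that for every example distribution and every set of $k=O(\log n)$ relevant variables, all but a $1/\poly(n)$ fraction of the truth tables can be learned to error $1/\poly(n)$ in time $n^{O(\log\log n)}$. The algorithm uses only noiseless random examples. The distribution is unknown and may depend on the relevant variables, but it is fixed before the truth table is drawn. For general $k$ the time is $2^{O(k)}n^{O(\log\log n)}$.

More generally, for $k=O(\log n)$ and $\eta\le 1/n$, we learn all but an $\eta$ fraction of the tables in time $n^{O(\log\log(1/\eta))}$. This dependence on $\eta$ is optimal if worst-case $j$-juntas require time $n^{\Omega(j)}$. In contrast, if the distribution is chosen after the target, as in the distributional PAC model of Karchmer (2024), statistical query algorithms need complexity $n^{\Omega(k)}$ even for random juntas. We give applications to multi-task learning and to encoded-input weak PRFs.
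\end{abstract}

\section{Introduction}

Valiant's PAC model \cite{Val84} asks a learner to succeed for the worst concept and the worst example distribution. Average-case models \cite{BFKL93,Nan21,Kar24} draw the concept from a \emph{target distribution} instead. One would like this relaxation to suffice by itself, so that the examples can remain arbitrary.

Juntas are the basic test case. A \emph{$k$-junta} is a function $f(x)=g(x_J)$ on $\{0,1\}^n$, where $J$ is an unknown tuple of $k$ variables and $g$ is an unknown truth table. The best known worst-case algorithms take time $n^{\Omega(k)}$, even over the uniform distribution \cite{MOS04,Val15}. If $g$ is random and the examples are uniform, the problem is easy, because relevant variables are typically correlated with the label and irrelevant ones never are \cite{BL97,MOS04,Nan21}. This reasoning fails for general distributions. Every variable may be correlated with the label, and an irrelevant variable may be a better predictor than any relevant one.

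Karchmer \cite{Kar24} studied arbitrary example distributions, with targets formed by applying a majority or an AND to gates from a polynomial-size list. He noted that his results are incomparable with Nanashima's \cite{Nan21}, who learns uniformly random juntas but needs uniform examples. He also asked for algorithms for further natural target distributions. We ask whether both features can be had at once.

\begin{quote}
\textbf{Question 1.} Can uniformly random juntas be learned from random examples, over every example distribution, much faster than by exhaustive search?
\end{quote}

\subsection{Our Contributions}

We answer Question 1 positively when the distribution is fixed before the truth table.

\begin{theorem}\label{thm:main}
There is an algorithm $A$, taking $n\ge4$, $k$ and $\eps,\delta,\eta\in(0,1)$ as input, with the following guarantee. For every distribution $\rho$ over $\{0,1\}^n$ and every tuple $J$ of $k$ distinct variables, for all but an $\eta$ fraction of the tables $g:\{0,1\}^k\to\{-1,1\}$, given random examples $(x,g(x_J))$ with $x\sim\rho$, the algorithm outputs with probability at least $1-\delta$ a circuit of error at most $\eps$ over $\rho$. Its running time is
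\[
n^{O(\log\lambda)}\cdot\poly\Big(\frac{2^k}{\eps\delta}\Big),
\qquad\text{where }\lambda=\Big\lceil\log\frac{n2^k}{\eps\delta\eta}\Big\rceil .
\]
This is always at most $n^{O(\log\log n)}\cdot\poly(2^k/(\eps\delta\eta))$.
\end{theorem}

The algorithm knows neither $\rho$ nor $J$, and $\rho$ need not be efficiently samplable. For $k=\Theta(\log n)$, the exponent of exhaustive search drops from $\Theta(\log n)$ to $O(\log\log n)$. For $k\ge\log n\log\log n$, the running time is polynomial in the size of the target's truth table.

\subsubsection{Limits on Improvements}

The parameter $\eta$ interpolates between the average case and the worst case. For $k=O(\log n)$, inverse polynomial $\eps,\delta$, and $\eta\le1/n$, Theorem~\ref{thm:main} takes time $n^{O(\log\log(1/\eta))}$. A simple reduction shows that a better dependence on $\eta$ would speed up worst-case learning.

\begin{theorem}\label{thm:tight}
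Let $n$ be even and $j\le k\le n/10$. Suppose that an algorithm has the guarantee of Theorem~\ref{thm:main}, even just on average over $J$, with $\delta=1/10$ and $\eta=3^{-k}2^{-2^j}/10$. Then every $j$-junta on $n/2$ variables can be learned to error $\eps$ over the uniform distribution, with probability $4/5$, in the same time up to a factor $\poly(n)$.
\end{theorem}

When $k=O(\log n)$ and $j\ge\log\log n$, our algorithm takes time $n^{O(j)}$ for this $\eta$. Its exponent is therefore optimal up to a constant factor, under the standard conjecture that worst-case $j$-juntas need time $n^{\Omega(j)}$.

In Karchmer's \emph{distributional} PAC model, one set of targets must be learnable over all distributions simultaneously. A union bound gives a restricted form of this from Theorem~\ref{thm:main}. If $\rho$ is chosen after the target from a fixed family of $2^b$ distributions, it suffices to replace $\lambda$ by $\lambda+b$. For $b=\poly(\log n)$ this changes only the constant in the exponent. With no restriction on $\rho$, a random target is essentially no help to statistical query algorithms.

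\begin{theorem}\label{thm:sq}
There are constants $c,k_0>0$ such that the following holds for $k_0\le k\le\sqrt n$. If a statistical query algorithm distributionally PAC-learns uniformly random $k$-juntas with $\eps=\delta=\eta=1/4$, using $q$ queries of tolerance $\tau$, then $q/\tau^2\ge n^{ck}$.
\end{theorem}

\subsubsection{Applications}

Our main subroutine runs in polynomial time. By itself, it learns most members of a large enough collection of random juntas that share their relevant variables.

\begin{theorem}\label{thm:multi}
Fix $J$ and arbitrary distributions $\rho_1,\dots,\rho_W$, and let $g_1,\dots,g_W$ be independent uniformly random tables. Given examples of $g_u(x_J)$ over $\rho_u$ for each $u$, one can learn all but $O(\log^{13}(n2^kW/(\eps\delta)))$ of these $W$ tasks to error $\eps$, in time $\poly(n,2^k,W,1/\eps,1/\delta)$. The success probability is at least $1-\delta$ over the tables and the examples.
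\end{theorem}

We also attack every encoded-input weak PRF candidate that applies a secret random table to $O(\log n)$ secret positions. The attack takes time $n^{O(\log\log n)}$ and works for any encoding with small collision probability (Corollary~\ref{cor:prf}).

\subsection{Proof Overview of Theorem~\ref{thm:main}}

Call the set of examples with a given value of $x_J$ a \emph{block}. Given $N$ examples, greedy set cover finds a set $I$ of $O(k\log N)$ variables that separates all pairs with opposite labels \cite{AD94}. This need not generalize, since $I$ may break every block into singletons. It would generalize if the variables of $I$ rarely split a block. So we test variables for whether they split blocks, and ignore how well they predict the label.

\paragraph{A test for splitting.} Let $S_0$ and $S_1$ be the sums of the labels on the sides $x_i=0$ and $x_i=1$. If $i\in J$, the two sums involve disjoint entries of $g$ and are independent. If $i$ splits blocks, they are positively correlated over the choice of $g$. Their scales are unknown, so we pass both through an odd function $\psi$ of logarithmic growth. The product $\psi(S_0)\psi(S_1)$ is then polylogarithmically bounded. Its mean is at least a constant times the fraction of same-block pairs that $i$ separates.

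\paragraph{Independent trials from one target.} A single table gives only one observation of this product. To obtain more, we guess a set $B$ of $j=O(\log\log n)$ relevant variables. The $2^j$ restrictions of $f$ by values of $x_B$ have independent tables and the same relevant variables. This gives enough trials to test all $n$ variables accurately.

The test sees mainly the largest blocks. We run set cover on the variables that pass, keep the large classes that it produces as rules, delete their examples, and repeat. The remaining set is determined by the unlabelled examples and a short list of variables. A union bound therefore controls its dependence on $g$. We can continue until fewer than $2^j$ restrictions remain unlearned.

\paragraph{What is left has low degree.} For one choice of $B$, the unlearned restrictions might hold almost all of the probability mass. However, we try every $B$. The blocks that survive all these runs shatter no set of $j$ coordinates. Every function on such a set of blocks is a polynomial of degree less than $j$, so Gaussian elimination finishes the job in time $n^{O(j)}$.

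\subsection{Discussion}

\subsubsection{Related Work}

Random decision trees and DNFs have been learned over the uniform distribution \cite{JS05,Sel09}. A complementary line of work keeps the target arbitrary and perturbs a structured distribution, such as a product distribution \cite{KST09} or a Markov random field \cite{CK25}. Daniely, Srebro and Vardi \cite{DSV23} learn random neural networks to constant error over arbitrary distributions on the sphere, using low-degree approximation. A random junta has no such approximation of degree $o(k)$, even over the uniform distribution. For cryptographic hardness of worst-case juntas, see \cite{Var26}.

Angluin et al.\ \cite{AEKR10} and Daniely and Vardi \cite{DV20} showed that random targets can be hard over distributions that depend on them. Theorem~\ref{thm:sq} is a result of this kind. Its proof combines an argument of Austrin and H{\aa}stad \cite{AH11} with a standard second moment bound.

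Several ingredients of our algorithm have precedents. Karchmer's predictor \cite{Kar24} compares two examples across two concepts, with the second concept freshly drawn from the target distribution. A fresh junta has unrelated relevant variables, so we use restrictions of the target instead. Pooling tasks to find a shared support is familiar from sparse regression \cite{OWJ11}. Lemma~\ref{lem:corr} is a quantitative case of Harris's inequality \cite{Har60}, and Lemma~\ref{lem:vc} is known \cite{Gur97,Smo97}. Mossel, O'Donnell and Servedio \cite{MOS04} also combine a statistical step with linear algebra over $\F_2$.

\subsubsection{Remarks and Future Work}

Theorem~\ref{thm:tight} concerns small $\eta$. We do not know whether polynomial time is possible for $k=\log n$ when $\eps$ and $\eta$ are constants. Our proof also needs unbiased independent table entries and noiseless labels. It would be interesting to relax either requirement.

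\section{Preliminaries and Definitions}

Logarithms are base 2, and $\|\cdot\|$ is the Euclidean norm. Write $\err_\rho(h,f)=\Pr_{x\sim\rho}[h(x)\ne f(x)]$.

\subsection{Average-Case Learning Models}

A \emph{uniformly random $k$-junta} is $f(x)=g(x_J)$, where $J$ is a uniform tuple of $k$ distinct variables and $g$ is an independent uniform table. Say that $A$ \emph{learns $f$ over $\rho$} if, given examples $(x,f(x))$ with $x\sim\rho$, it outputs $h$ with $\err_\rho(h,f)\le\eps$ with probability at least $1-\delta$. The two orders of quantifiers are
\begin{align}
&\forall\rho:\ \Pr_f[A\text{ learns }f\text{ over }\rho]\ge1-\eta,\label{eq:heur}\\
&\Pr_f[\forall\rho:\ A\text{ learns }f\text{ over }\rho]\ge1-\eta.\label{eq:dist}
\end{align}
Condition \eqref{eq:heur} is heuristic PAC-learning \cite{Nan21}. Theorem~\ref{thm:main} gives it for each fixed $J$. Distributional PAC-learning \cite{Kar24} implies \eqref{eq:dist}, which is all that Theorem~\ref{thm:sq} uses.

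A \emph{statistical query} of tolerance $\tau$ is a function $\phi(x,y)\in[-1,1]$. The answer may be any number within $\tau$ of $\E_{x\sim\rho}[\phi(x,f(x))]$ \cite{Kea98}.

\subsection{Concentration and Interpolation}

We use Hoeffding's inequality. An average of $m$ independent variables, each in an interval of length $w$, exceeds its mean by more than $\gamma$ with probability at most $\exp(-2m\gamma^2/w^2)$. The same bound holds below the mean.

A set $Z\subseteq\{0,1\}^k$ \emph{shatters} $B\subseteq[k]$ if its projection to $B$ is all of $\{0,1\}^B$.

\begin{lemma}[\cite{Gur97,Smo97}]\label{lem:vc}
If $Z$ shatters no set of size $j$, then every function $Z\to\F_2$ agrees on $Z$ with a polynomial of degree less than $j$.
\end{lemma}

\begin{proof}
Let $|B|=j$, and let $u$ be a pattern missing from the projection to $B$. Then $\prod_{i\in B}(z_i+u_i+1)$ vanishes on $Z$. So $\prod_{i\in B}z_i$ agrees on $Z$ with a polynomial of smaller degree. Start from any multilinear polynomial for the function, and substitute until no monomial of degree at least $j$ remains.
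\end{proof}

\section{A Test for Variables that Split Blocks}

For an integer $s$, define
\[
\psi(s)=\mathrm{sgn}(s)\sum_{i=1}^{|s|}\frac1i .
\]
This function is odd, and $\psi(s+1)-\psi(s)=1/\max(|s|,|s+1|)$. Since $1/i\le\log(1+1/i)$, we have $|\psi(s)|\le\log(|s|+1)$.

\begin{lemma}\label{lem:corr}
Let $v,w$ be vectors of nonnegative integers with $v+w\ne0$, and let $\sigma$ be a uniform sign vector of the same length. Then
\[
\E\big[\psi(\langle\sigma,v\rangle)\,\psi(\langle\sigma,w\rangle)\big]\ \ge\ \frac1{18}\cdot\frac{2\langle v,w\rangle}{\|v+w\|^2}.
\]
If $\langle v,w\rangle=0$, the expectation is exactly $0$.
\end{lemma}

\begin{proof}
Put $F=\psi(\langle\sigma,v\rangle)$ and $G=\psi(\langle\sigma,w\rangle)$. Both are odd in $\sigma$, so both have mean zero. If $\langle v,w\rangle=0$, the supports are disjoint, so $F$ and $G$ are independent. Assume now that $\langle v,w\rangle>0$.

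Let $\partial_zF=(F|_{\sigma_z=1}-F|_{\sigma_z=-1})/2$. When the signs are revealed in order, the $z$-th martingale difference of $F$ is $\sigma_z\E[\partial_zF\mid\sigma_{<z}]$, and likewise for $G$. Differences at distinct steps are orthogonal. Hence
\begin{equation}\label{eq:mart}
\E[FG]=\sum_z\E\Big[\E[\partial_zF\mid\sigma_{<z}]\;\E[\partial_zG\mid\sigma_{<z}]\Big]
=\sum_z\E\big[\partial_zF(\sigma)\,\partial_zG(\sigma^{(z)})\big],
\end{equation}
where $\sigma^{(z)}$ agrees with $\sigma$ before position $z$ and is fresh from there on.

Fix $z$ and put $X=\sum_{z'\ne z}\sigma_{z'}v_{z'}$. Then $\partial_zF=(\psi(X+v_z)-\psi(X-v_z))/2\ge0$. The difference consists of $2v_z$ unit steps, each of size at least $1/(|X|+v_z)$. By Chebyshev's inequality, $|X|\le2\|v\|$ with probability at least $3/4$, and then $\partial_zF\ge v_z/(3\|v\|)$.

In the same way, $\partial_zG(\sigma^{(z)})$ is nonnegative, and is at least $w_z/(3\|w\|)$ with probability at least $3/4$. Both bounds hold with probability at least $1/2$. So \eqref{eq:mart} is at least $\langle v,w\rangle/(18\|v\|\|w\|)$. Finally, $2\|v\|\|w\|\le\|v\|^2+\|w\|^2\le\|v+w\|^2$.
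\end{proof}

\section{Main Theorem}

We first give a polynomial time procedure that is useful when it is handed a set of relevant variables. We then run it on all small sets of variables.

\subsection{The Covering Procedure}

The input is a sample $(x^a,y_a)_{a\in[N]}$, the number $k$, a set of variables $B$, an integer $t\ge1$, and an integer
\begin{equation}\label{eq:L}
L\ge\max\{k,\ \log(n+1),\ \log(N+1)\}.
\end{equation}
Set
\[
r=2L^2,\qquad T=12L^2,\qquad\gamma=2^{-10}L^{-2},\qquad M=2^{26}L^{13}.
\]

For a set $I$ of variables, an \emph{$I$-cell} is a class of the partition of $[N]$ by the value of $x^a_I$. A cell is \emph{large} if it has at least $t$ elements.

For $U\subseteq[N]$ and $u\in\{0,1\}^B$, the \emph{group} $U_u$ is $\{a\in U:x^a_B=u\}$. A group is \emph{active} if $|U_u|\ge4t2^k$. Let $\score_i(U)$ be the average, over the active groups, of
\begin{equation}\label{eq:term}
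\psi\Big(\sum_{a\in U_u:\ x^a_i=0}y_a\Big)\cdot\psi\Big(\sum_{a\in U_u:\ x^a_i=1}y_a\Big).
\end{equation}

\paragraph{Procedure $\Cover(B)$.} Set $U=[N]$ and repeat the following at most $T$ times.
\begin{enumerate}
\item If fewer than $M$ groups are active, stop.
\item Say that a variable $i$ \emph{passes} if $\score_i(U)\le\gamma$.
\item Consider all pairs in $[N]$ with opposite labels. Starting from $I=\emptyset$, add the passing variable that separates the most pairs not yet separated, until none is left. If this does not succeed within $r$ steps, stop.
\item For each large $I$-cell, with value $c$ and common label $y$, output the rule ``if $x_I=c$, predict $y$,'' and delete the cell from $U$.
\end{enumerate}

For any $B$, the procedure runs in time $\poly(n,N,L)$ with exact rational arithmetic. It outputs at most $TN/t$ rules. Each rule is correct on every sample point that it matches.

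\begin{theorem}\label{thm:cover}
Fix $x^1,\dots,x^N$ and $J$. Let $g$ be uniform and $y_a=g(x^a_J)$. With probability at least $1-2^{-L}$ over $g$, for every $B\subseteq J$, fewer than $M$ groups are active when $\Cover(B)$ ends.
\end{theorem}

\begin{proof}
The \emph{blocks} are the $J$-cells. For a nonempty group $U_u$, let $R_u$ be the number of ordered pairs in $U_u\times U_u$ whose members lie in the same block. Let $\ell_{u,i}$ be the fraction of these pairs that variable $i$ separates.

\paragraph{Scores for a fixed set.} Fix $B\subseteq J$ and a set $U$ that does not depend on $g$. Given an active group $U_u$ and a variable $i$, let $v_z$ and $w_z$ count the elements of $U_u$ in block $z$ with $x_i=0$ and $x_i=1$, respectively. Then
\[
R_u=\|v+w\|^2,\qquad\ell_{u,i}=\frac{2\langle v,w\rangle}{\|v+w\|^2},
\]
and \eqref{eq:term} equals $\psi(\langle g,v\rangle)\psi(\langle g,w\rangle)$. By Lemma~\ref{lem:corr}, its mean is at least $\ell_{u,i}/18$. Its mean is $0$ if $i\in J$, since such a variable is constant on each block.

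Because $B\subseteq J$, different groups use disjoint entries of $g$. The terms \eqref{eq:term} are therefore independent, and each lies in $[-L^2,L^2]$. If at least $M$ groups are active, Hoeffding's inequality gives
\begin{equation}\label{eq:conc}
\Pr_g\big[|\score_i(U)-\E\,\score_i(U)|>\gamma\big]\le2\exp\Big(-\frac{M\gamma^2}{2L^4}\Big)=2e^{-32L^5}.
\end{equation}

\paragraph{Adaptivity.} A \emph{history} is a sequence of fewer than $T$ sets of at most $r$ variables each. It determines a set $U$, obtained from $[N]$ by deleting the large $I$-cells for each $I$ in the sequence. This definition does not involve the labels, and neither does the definition of an active group. Every set scored by the procedure comes from a history.

The number of triples consisting of $B\subseteq J$, a history and a variable is at most
\[
2^k\cdot T(n+1)^{rT}\cdot n\ \le\ 12L^2\,2^{2L+24L^5}.
\]
Take a union bound in \eqref{eq:conc} over the triples with at least $M$ active groups. Except with probability $2^{-L}$, all of their scores are within $\gamma$ of their means. Fix a table $g$ for which this holds, and fix $B\subseteq J$.

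\paragraph{One round.} Consider a round with $m\ge M$ active groups. Every variable of $J$ passes. Each pair with opposite labels is separated by some variable of $J$, so each greedy step separates at least a $1/k$ fraction of the remaining pairs. Since $N^2e^{-r/k}\le N^2e^{-2L}<1$, Step 3 succeeds.

For a passing variable $i$, the mean of its score is at most $2\gamma$. So $\ell_{u,i}$ averages at most $36\gamma$ over the active groups. It follows that $\sum_{i\in I}\ell_{u,i}$ averages at most $36\gamma r<1/8$. Hence at least $m/2$ active groups satisfy $\sum_{i\in I}\ell_{u,i}\le1/4$.

Take such a group, and a same-block pair in it that survives Step 4. At most $R_u/4$ such pairs are separated by $I$. Every other such pair lies in one $I$-cell that is not large, so there are at most $t|U_u|$ of these. Cauchy--Schwarz and activity give
\[
R_u\ge|U_u|^2/2^k\ge4t|U_u|.
\]
Thus at most $R_u/2$ pairs survive. In other words, the round halves $R_u$ for at least half of the active groups.

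\paragraph{Termination.} Let $\Phi$ be the sum of $1+\log R_u$ over the active groups. Each term lies in $[1,3L]$. No term increases, and no inactive group becomes active. A group whose $R_u$ is halved lowers $\Phi$ by at least $1$, whether or not it stays active. So each completed round lowers $\Phi$ by at least $m/2\ge\Phi/(6L)$.

If the procedure stops in Step 1, we are done. Otherwise it completes $T$ rounds, after which $\Phi\le3LNe^{-2L}<1$. Then no group is active.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Parameters.} Let $L=C\lambda^2$ for a large absolute integer constant $C$. Define $T$ and $M$ from $L$ as above, and set
\[
j=\lceil\log M\rceil,\qquad
Q=\big\lceil\max\{(n+1)^j,\ 3nT,\ 2^k,\ 1/\eps,\ 1/\delta,\ 100\}\big\rceil,\qquad
t=Q^5,\qquad N=Q^{12}.
\]
We have $j=O(\log L)$ and $\log N=O(\lambda\log L)$, with implied constants independent of $C$. So for large enough $C$, condition \eqref{eq:L} holds and $2^{-L}\le\delta\eta/2$.

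\paragraph{The algorithm.}
\begin{enumerate}
\item Draw $N$ examples.
\item Run $\Cover(B)$ on the full sample for every set $B$ of $j$ variables, and collect all the rules. Call a sample point \emph{uncovered} if it matches none of them.
\item Draw $Q^3$ indices uniformly and independently from $[N]$. By Gaussian elimination, find a multilinear polynomial $p$ over $\F_2$, of degree less than $j$, with $(-1)^{p(x^a)}=y_a$ for each drawn index $a$ that is uncovered. Fail if there is none.
\item Output the hypothesis $h_p$ that follows the first matching rule, and predicts $(-1)^{p(x)}$ if no rule matches.
\end{enumerate}

\paragraph{The exceptional tables.} The unlabelled sample is independent of $g$. So the conclusion of Theorem~\ref{thm:cover} fails with probability at most $\delta\eta/2$ over $g$ and the sample. By Markov's inequality, for all but an $\eta$ fraction of the tables, it fails with probability at most $\delta/2$ over the sample. Fix one of these good tables.

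\paragraph{Step 3 has a solution.} Suppose that the conclusion of Theorem~\ref{thm:cover} holds. Let $Z\subseteq\{0,1\}^k$ index the blocks with at least $4t2^k$ uncovered points. If $B\subseteq J$ has size $j$ and $z\in Z$, then group $z_B$ is still active at the end of $\Cover(B)$. Hence $Z$ has fewer than $M\le2^j$ projections to $B$.

So $Z$ shatters no set of size $j$; this is also true, vacuously, if $k<j$. By Lemma~\ref{lem:vc}, some polynomial $p^*$ of degree less than $j$ satisfies $(-1)^{p^*(x)}=g(x_J)$ whenever $x_J\in Z$. The other blocks contain at most $2^k\cdot4t2^k\le4Q^7$ uncovered points. Step 3 draws one of these with probability at most $4Q^{10}/N=4/Q^2$. Otherwise $p^*$ solves the linear system.

\paragraph{Every solution fits the sample.} Fix the sample, and hence the rules. There are at most $2^Q$ candidate polynomials. If $h_p$ errs on more than an $\eps/2$ fraction of the sample, then $p$ solves the system with probability at most $e^{-\eps Q^3/2}\le e^{-Q^2/2}$. The probability that any such $p$ is a solution is at most $2^Qe^{-Q^2/2}\le1/Q^2$.

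\paragraph{Generalization.} There are at most $Q\cdot TN/t=TQ^8$ rules, each described by at most $3n$ bits. The polynomial takes at most $Q$ bits. So the output belongs to a fixed family of at most $2^{2Q^9}$ hypotheses. By Hoeffding's inequality, the probability that some member has true error more than $\eps/2$ above its sample error is at most
\[
2^{2Q^9}e^{-N\eps^2/2}\le2^{2Q^9}e^{-Q^{10}/2}\le1/Q^2.
\]
Altogether, the error is at most $\eps$ except with probability $\delta/2+6/Q^2\le\delta$.

\paragraph{Running time.} The running time and the size of the output circuit are $\poly(Q)$, which is $n^{O(\log\lambda)}\poly(2^k/(\eps\delta))$. If $\lambda\le\log^2n$, then $n^{\log\lambda}\le n^{2\log\log n}$. Otherwise $n^{\log\lambda}\le2^{\sqrt\lambda\log\lambda}=2^{O(\lambda)}$. This gives the second bound in the theorem. \qed

\section{Applications}

\subsection{Multi-Task Learning in Polynomial Time}

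\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Append to each example the index of its task, written on a set $B$ of $b=\lceil\log W\rceil$ new variables. Give unused indices fresh random tables. The result is a junta with $k'=k+b$ relevant variables out of $n'=n+b$. Its table is uniform, and the variables of $B$ are known to be relevant.

Let $L=C\lceil\log(n2^kW/(\eps\delta))\rceil$ and $Q=\lceil\max\{W,3n'T,2^{k'},1/\eps,1/\delta,100\}\rceil$. Draw $Q^8$ examples from each task and set $t=Q^5$. For a large constant $C$, condition \eqref{eq:L} holds and $2^{-L}\le\delta/2$. Run $\Cover(B)$ once. Predict with its rules, and predict $1$ if none applies.

By Theorem~\ref{thm:cover}, with probability at least $1-\delta/2$, fewer than $M$ tasks remain active. Each other task has fewer than $4t2^{k'}\le4Q^6$ unmatched examples, so its sample error is at most $\eps/2$.

The rules take at most $3n'T\cdot WQ^3\le Q^5$ bits. So the probability that some task has true error more than $\eps/2$ above its sample error is at most $W2^{Q^5+1}e^{-Q^6/2}\le\delta/2$. The running time is $\poly(Q)$, and $M=O(L^{13})$.
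\end{proof}

\subsection{Attacks on Encoded-Input Weak PRFs}

In an encoded-input weak PRF \cite{BIP18,Kar24}, the adversary sees pairs $(x,f(x))$, where $x\in\{0,1\}^n$ is a keyless encoding of a uniformly random string. It must distinguish $f$ from a random function.

\begin{corollary}\label{cor:prf}
Let the key be a uniformly random $k$-junta with $k=O(\log n)$. There is a distinguisher with running time $N'=n^{O(\log\log n)}$ that has advantage at least $1/4$ for every encoding whose collision probability is at most $1/(10N')$.
\end{corollary}

\begin{proof}
The distribution of the encoding is independent of the key. Run Theorem~\ref{thm:main} with $\eps=\delta=\eta=1/20$, and accept if it returns a hypothesis that is correct on a fresh example. For the junta, this happens with probability at least $0.85$. For a random function, the fresh point is new with probability at least $0.9$, so it happens with probability at most $0.55$.
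\end{proof}

\section{Limits on Improving the Main Theorem}

\subsection{The Dependence on $\eta$}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
We use only condition \eqref{eq:heur}. Let $\rho$ be uniform on the first $n/2$ variables and zero on the rest. Let $g_0$ be the table of the unknown $j$-junta.

For a uniformly random $k$-junta, let $E$ be the event that the first $j$ entries of $J$ lie in the first half, the other entries lie in the second half, and $g(\cdot,0^{k-j})=g_0$. Each successive entry of $J$ lands in its prescribed half with probability at least $(n/2-k)/n\ge1/3$. So $\Pr[E]\ge3^{-k}2^{-2^j}=10\eta$. Conditioned on $E$, the algorithm therefore succeeds over $\rho$ with probability at least $(9/10)^2>4/5$.

Now take uniform examples of the unknown $j$-junta. Permute their coordinates by one uniformly random permutation, and append $n/2$ zeros. This produces exactly the distribution of the algorithm's input conditioned on $E$. Run the algorithm and undo the permutation in its hypothesis.
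\end{proof}

\subsection{The Order of the Quantifiers}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Put $d=\lfloor k/20\rfloor$ and $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. Call $g$ \emph{hiding} if, for each $y\in\{-1,1\}$, the set $g^{-1}(y)$ supports a distribution $D_y$ with $\E_{D_y}\chi_S=0$ for all $1\le|S|\le d$.

\paragraph{Almost every table is hiding.} Suppose that no such $D_y$ exists. By the separating hyperplane theorem, some nonzero real polynomial $p$, of degree at most $d$ and with uniform mean zero, is positive on $g^{-1}(y)$. Thus $g$ is constant on $\{p<0\}$.

Bonami's lemma \cite[Chapter 9]{OD14} states that $\E p^4\le9^d(\E p^2)^2$. With H\"older's inequality, this gives $\E|p|\ge3^{-d}(\E p^2)^{1/2}$. The negative part of $p$ has mean $\E|p|/2$, so Cauchy--Schwarz gives $\Pr[p<0]\ge9^{-d}/4$. Hence $\{p<0\}$ has at least $2^{0.84k}/4$ points.

These polynomials lie in a space of dimension at most $2^{0.29k}$. By the Sauer--Shelah lemma, there are at most $(2^k+1)^{2^{0.29k}}$ sets of the form $\{p<0\}$. A random table is constant on a given one with probability at most $2\cdot2^{-2^{0.84k}/4}$. For large $k_0$, a union bound shows that $g$ is hiding with probability at least $0.99$.

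\paragraph{Hiding tables are hard.} For a hiding $g$, define $\rho_f$ by drawing $y$ uniformly, $x_J\sim D_y$, and the other variables uniformly. Then $f(x)=y$. Let $\mathrm{dev}(\phi)$ be the difference between the mean of $\phi$ under this distribution of $(x,y)$ and its mean under the uniform distribution.

Expand a query $\phi$ in the characters $\chi_S(x)y^e$ with $e\in\{0,1\}$. Only those with $S\subseteq J$ and $|S|>d$ contribute to $\mathrm{dev}(\phi)$, and there are at most $2^{k+1}$ of them. A fixed set of size greater than $d$ lies in $J$ with probability at most $(k/n)^{d+1}\le n^{-k/40}$. Cauchy--Schwarz and Parseval give
\[
\E_J\big[\mathrm{dev}(\phi)^2\big]\le\Delta:=2^{k+1}n^{-k/40}.
\]

Fix the learner's coins, and consider the run in which every query is answered by its uniform mean. Its queries and its output $h$ do not depend on $J$. By Markov's inequality, all these answers are valid except with probability $q\Delta/\tau^2$ over $J$. Error at most $1/4$ requires $\mathrm{dev}(y\,h(x))\ge1/2$, which has probability at most $4\Delta$.

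On the other hand, \eqref{eq:dist} gives success probability at least $9/16$ over $\rho_f$. Therefore $9/16\le0.01+q\Delta/\tau^2+4\Delta$. Since $n\ge k_0^2$, we have $\Delta\le n^{-k/80}$ for large $k_0$, and the theorem follows.
\end{proof}

\end{document}
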